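# Exact Approximation Thresholds for Gas and Carbon Aware Unit Commitment with Equal-Size Plants on Transport Gas Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Unit commitment with gas and carbon awareness (UCGCA) commits a gas-fired plant only if its bid covers the gas and carbon prices that emerge in later markets. Existing methods report empirical optimality gaps but give no polynomial-time guarantee. Assuming $\mathcal P\ne\mathcal{NP}$, this paper determines the best such guarantee for a basic class of instances. The class has one period, one bus, plants of equal capacity, heat rate and carbon intensity, and a minimum-cost-flow gas market with junction prices.

For every fixed list of plant costs, we obtain the approximation threshold in closed form, both for total cost and for the savings over backup supply. If plant costs are unrestricted and no plant sells allowances, the threshold for savings is asymptotically $\ln m$, where $m$ is the number of plants. For a fixed list, admitting allowance sellers raises the savings threshold from at most $1+\ln R$ to exactly $R$, the ratio of the largest to the smallest plant margin. The lower bounds need no commitment costs and hold under every tie-breaking rule.

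*Keywords:* OR in energy, Sequential markets, Bid validity, Unit commitment, Hardness of approximation.

## 1. Introduction

Gas-fired power plants (GFPPs) bid into the electricity market before their fuel and emission costs are known. A system operator can protect them from losses by anticipating the later markets and committing only plants whose bids will remain valid. However, each commitment moves the prices on which the validity of the others depends. It is therefore natural to ask how close to optimal a scalable method can be guaranteed to come.

Byeon and Van Hentenryck (2020) introduced bid-validity constraints for sequential electricity and gas markets, and Mitridati et al. (2019) used them for heat and electricity. Xia et al. (2025) added a carbon market to obtain the four-level UCGCA model. Extending the Benders method of Byeon and Van Hentenryck (2022), they reduced the average optimality gap on their test set from 16.80% to 0.97%. General bi-level and multi-level linear programs are known to be hard (Hansen et al., 1992; Sugishita and Carvalho, 2026), but those results do not address this market structure. To our knowledge, neither an approximation guarantee nor an approximation lower bound is known for unit commitment with bid-validity constraints.

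The closest techniques come from pricing. Guruswami et al. (2005) obtained a logarithmic guarantee for envy-free pricing by taking the best of several competitive equilibria. Best-threshold arguments also appear in Cardinal et al. (2011) and in Berbeglia and Joret (2020), whose bound has the same form as our $\Gamma_k$. Our upper bounds combine that argument with a network version of the law of aggregate demand (Hatfield and Milgrom, 2005). On the hardness side, Briest (2008) and Chalermsook et al. (2013) use price levels of equal revenue, and the latter obtain bounds of order $\log^{1-\varepsilon}$ for unit-demand pricing. We borrow that device, together with the standard decoding of short label lists (Lund and Yannakakis, 1994). The new ingredient is a gas network in which these tools lose no constant factor.

This paper makes three contributions, all for the class defined in Section 2:

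1. *Exact thresholds for every list of plant costs:* If no plant sells allowances, a polynomial number of network flow problems approximate savings and total cost within explicit factors $\Gamma_k$ and $\Theta$. Improving either factor by any constant is $\mathcal{NP}$-hard.
2. *A sharp logarithmic threshold:* With unrestricted plant costs and no sellers, the same algorithm approximates savings within $1+\ln m$. The factor $(1-\varepsilon)\ln m$ is $\mathcal{NP}$-hard for every $\varepsilon>0$.
3. *The effect of the carbon level:* If plants may sell allowances, the thresholds become the full ratios between the extreme margins and between the extreme plant costs.

Section 2 states the model, Section 3 gives the algorithms, and Section 4 gives the matching lower bounds. Section 5 evaluates the thresholds on an example, and Section 6 concludes. All proofs are in the appendices.

## 2. The Four-Level Model on a Transport Gas Network

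In this section, we specify the instances and the two objectives. We write $[k]=\{1,\dots,k\}$, $x(U)=\sum_{u\in U}x_u$ and $H_m=\sum_{i\le m}1/i$. All data are rational.

**Assumption 1.** There is one period and one bus, with positive integer demand $D$. Each GFPP $u\in[m]$ has unit capacity, unit heat rate, no minimum output and the same carbon intensity $\kappa\ge0$. It has a bid $\rho_u\ge 0$ and a commitment cost $h_u\ge0$. Unlimited emission-free backup, such as load shedding, is available at price $B$, and $0<\rho_u+h_u<B$.

Given a commitment $z\in\{0,1\}^m$, the electricity market solves

$$\min\Big\{\sum_u\rho_ux_u+Bx_0:\ x([m])+x_0=D,\ \ 0\le x_u\le z_u,\ \ x_0\ge0\Big\}.\tag{1}$$

The gas-fired output $Q=x([m])$ is the integer $\min(D,\sum_uz_u)$. If at most $D$ plants are committed, then $x_u=z_u$ for all $u$.

**Assumption 2.** The gas market is a minimum-cost flow problem on a directed network with a source node $0$. Its arcs represent supply offers and pipelines. They have costs $c_{ij}\ge0$ and integer or infinite capacities $\bar f_{ij}$. Junctions may have nonnegative integer firm loads, and plant $u$ adds the load $x_u$ at its junction $j(u)$. The problem is feasible for every dispatch.

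A feasible flow $f$ and junction prices $\psi$, with $\psi_0=0$, are optimal exactly when

$$f_{ij}>0\ \Rightarrow\ \psi_j-\psi_i\ge c_{ij},\qquad f_{ij}<\bar f_{ij}\ \Rightarrow\ \psi_j-\psi_i\le c_{ij}.\tag{2}$$

For this criterion, flow integrality and flow decomposition, see Ahuja et al. (1993).

**Assumption 3.** The carbon market covers the emissions $\kappa Q$ from a merit order of allowances. For positive integers $Q$, its price $\pi(Q)$ is unique and nondecreasing. Each plant is designated as a buyer ($y_u=1$) or a seller ($y_u=0$) of allowances. If $\kappa=0$, this market is omitted.

With risk factors $\alpha_u$, the bid-validity constraint of Xia et al. (2025) becomes

$$z_u=1\ \Rightarrow\ \psi_{j(u)}\le b_u(Q):=\alpha_u\rho_u-(2y_u-1)\kappa\pi(Q).\tag{3}$$

An *outcome* is a commitment together with optimal quantities and prices of the successive markets. It is *bid-valid* if (3) holds. As in their model, the operator may choose among tied market solutions. The operator minimizes

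$$\mathrm{Cost}=\sum_uh_uz_u+\sum_u\rho_ux_u+Bx_0$$

over bid-valid outcomes. Equivalently, it maximizes $\mathrm{Savings}=BD-\mathrm{Cost}$. Without (3), this problem is solved by sorting.

A *ladder* is a list $0<a_1<\dots<a_k<B$ that contains every plant cost $\rho_u+h_u$. Its *margins* are $w_t=B-a_t$. Define

$$\Gamma_i=1+\sum_{t<i}\Big(1-\frac{w_{t+1}}{w_t}\Big),\qquad \Theta=\max_{i\in[k]}\frac{a_i}{B-w_i\Gamma_i}.\tag{4}$$

Since $1-r\le\ln(1/r)$, we have $\Gamma_k\le\min\{k,\ 1+\ln(w_1/w_k)\}$.

An algorithm has *factor* $\beta$ if it always returns a bid-valid outcome with cost at most $\beta$ times the optimum, or, for the other objective, with savings at least $1/\beta$ times the optimum. Table 1 lists the best factors attainable in polynomial time.

**Table 1.** Approximation thresholds for a fixed ladder and backup price, assuming $\mathcal P\neq\mathcal{NP}$.

| Case | Allowance positions | Savings | Total cost |
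|---|---|---|---|
| N | No sellers | $\Gamma_k$ | $\Theta$ |
| S | Sellers allowed | $w_1/w_k$ | $a_k/a_1$ |

## 3. Approximation by Restricted Joint Clearing

In this section, we construct commitments by letting a chosen set of plants bid directly in the gas market.

Fix $U\subseteq[m]$ and an integer $1\le Q\le\min(D,m)$. Add a sink $\tau$ to the gas network. For each $u\in U$, add a *plant arc* from $j(u)$ to $\tau$ with capacity $1$ and cost $-b_u(Q)$. Add a *return arc* from $\tau$ to $0$ with capacity $Q$ and cost $0$.

Among the minimum-cost flows, choose an integral one with the largest flow on the return arc. This takes polynomial time. Let $S(U,Q)$ be the set of plants whose arcs carry flow.

**Theorem 3.1.** *Under Assumptions 1–3, the set $S=S(U,Q)$ has the following properties.*

*(i) $|S|\le Q$. When exactly $S$ is dispatched, there are optimal gas prices with $\psi_{j(u)}\le b_u(Q)$ for all $u\in S$.*

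*(ii) Every bid-valid outcome with gas-fired output $Q$ satisfies $x(U)\le|S|$.*

*Proof.* See Appendix A. ∎

Thus one flow problem decides whether the GFPPs can cover the whole demand with valid bids. The difficulty lies in running cheap and expensive plants together.

### 3.1. Guarantees for Case N

Let $U_t=\{u:\rho_u+h_u\le a_t\}$. Algorithm N computes $S(U_t,Q)$ for all $t$ and $Q$, and commits the set with the largest savings.

**Theorem 3.2.** *Under Assumptions 1–3 and without sellers, Algorithm N runs in polynomial time. It has factor $\min(\Gamma_k,H_m)$ for savings and factor $\Theta$ for total cost.*

*Proof.* See Appendix B. ∎

### 3.2. Guarantees for Case S

A seller may need a high carbon price, so lowering the output can invalidate its bid. Algorithm S therefore finds the largest $Q$ with $|S([m],Q)|=Q$ and commits that set. If there is no such $Q$, it commits nothing.

**Theorem 3.3.** *Under Assumptions 1–3, Algorithm S runs in polynomial time. It has factor $w_1/w_k$ for savings and factor $a_k/a_1$ for total cost.*

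*Proof.* See Appendix B. ∎

## 4. Matching Lower Bounds

In this section, we show that these guarantees cannot be improved. The hard instances satisfy Assumptions 1–3 with $h_u=0$ and $\alpha_u=1$. They have no firm gas load and a single layer of uncapacitated one-way pipelines. The bounds hold however ties in dispatch and prices are broken, and they pass to every richer model that contains these instances.

### 4.1. Lower Bounds for Case N

**Theorem 4.1.** *Fix a backup price and any ladder with $k\ge2$. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm has a constant factor below $\Gamma_k$ for savings or below $\Theta$ for total cost. This holds even if $\kappa=0$.*

**Theorem 4.2.** *Let the ladder be part of the input, and fix $\varepsilon>0$. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm has factor $(1-\varepsilon)\ln m$ for savings for all large $m$. This holds even if $\kappa=0$.*

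*Proof.* See Appendices C and D. ∎

The reduction arranges gas wells in columns, with one well for each step of the ladder. A solution of the underlying constraint problem lets almost every column sell at $k$ different prices. Without a good solution, using an expensive well almost always lifts the prices of its whole column, which shuts out the cheap plants.

For $\kappa=0$, the price constraints involve only one market. The hard instances therefore fall in Case III of Xia et al. (2025), the most decomposable class they consider.

### 4.2. Lower Bounds for Case S

**Theorem 4.3.** *Fix a backup price and any ladder with $k\ge2$, and allow sellers. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm has a constant factor below $w_1/w_k$ for savings or below $a_k/a_1$ for total cost.*

*Proof.* See Appendices C and D. ∎

Algorithm S only maximizes gas-fired output and never consults the operator's objective. Theorem 4.3 shows that, once allowance revenue enters (3), this is optimal in the worst case.

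## 5. Implications for Optimality Gaps

Table 2 evaluates the thresholds for plant costs of 20, 50 and 100 dollars per MWh.

**Table 2.** Thresholds for the ladder $(20,50,100)$.

| $B$ | Savings, N | Savings, S | Cost, N | Cost, S |
|---|---|---|---|---|
| 110 | 2.17 | 9 | 1.67 | 5 |
| 1000 | 1.08 | 1.09 | 3.99 | 5 |

Measure the optimality gap relative to the cost of the incumbent. A method that always reaches gap $\zeta$ then has factor $1/(1-\zeta)$. Hence, unless $\mathcal P=\mathcal{NP}$, no reformulation or decomposition running in polynomial time can guarantee a gap below $1-1/\Theta$. For $B=1000$, this is about 74.9%. The small gaps reported by Xia et al. (2025) therefore cannot be turned into a guarantee over all networks.

## 6. Conclusion

Under Assumptions 1–3 and $\mathcal P\ne\mathcal{NP}$, we have determined the approximation threshold of UCGCA for every fixed ladder, for both objectives, with and without allowance sellers. Restricted joint clearing attains each threshold.

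The upper bounds use equal plant sizes, heat rates and carbon intensities, a transport model of gas, junction prices, and the operator's choice among tied prices. Exact thresholds with unequal plants, zonal price averaging or binding pressure constraints remain open. So does the question of which network topologies admit better guarantees.

## Appendix A. Proof of Theorem 3.1

Let $f^*$ be the flow that defines $S$.

**(i)** The return arc carries $|S|$, so $|S|\le Q$. Take potentials $\psi$ satisfying (2) with $f^*$ in the enlarged network. Restricted to the gas network, they are optimal prices for the dispatch of $S$.

If $u\in S$, both its plant arc and the return arc carry flow. Hence $\psi_\tau-\psi_{j(u)}\ge-b_u(Q)$ and $-\psi_\tau\ge0$. Adding these gives $\psi_{j(u)}\le b_u(Q)$.

**(ii)** Let $x,f,\psi$ belong to a bid-valid outcome with output $Q$, and suppose that $x(U)>|S|$. Extend $f$ by sending $x_u$ along the plant arc of each $u\in U$, and $x(U)\le Q$ along the return arc. For each $u\notin U$, send $x_u$ along a new *auxiliary arc* from $j(u)$ to $0$. Set $f^*=0$ on the auxiliary arcs.

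The difference $f-f^*$ is a circulation. Decompose it into simple cycles that use an arc forward only where $f>f^*$ and backward only where $f<f^*$. One of these cycles uses the return arc forward.

This cycle enters $\tau$ along the plant arc of some $u\in U$ with $x_u>0$, so $u$ is committed. It contains no auxiliary arc, because such an arc could only be used forward and would enter node $0$ a second time. The rest of the cycle is therefore a path from $0$ to $j(u)$ in the gas network.

On a forward arc $(i,j)$ of this path, $f_{ij}>0$, so $c_{ij}\le\psi_j-\psi_i$. On a backward arc, $f_{ij}<\bar f_{ij}$, so $-c_{ij}\le\psi_i-\psi_j$. Summing, the path costs at most $\psi_{j(u)}$, which is at most $b_u(Q)$ by (3).

The cycle thus has nonpositive cost. Adding a small multiple of it to $f^*$ gives a feasible minimum-cost flow with more flow on the return arc. This contradicts the choice of $f^*$. ∎

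## Appendix B. Proofs of Theorems 3.2 and 3.3

Fix an optimal outcome, with dispatch $x$, output $Q^*$ and savings $W^*$. We may assume $Q^*\ge1$. Put $w_{k+1}=0$. Since $h_uz_u\ge h_ux_u$,

$$W^*\le\sum_u(B-\rho_u-h_u)x_u=\sum_{t=1}^k(w_t-w_{t+1})\,x(U_t).\tag{5}$$

**Proof of Theorem 3.2.** If $S=S(U_t,Q)$ is nonempty and is committed, it is fully dispatched, and the carbon price is $\pi(|S|)\le\pi(Q)$. All plants are buyers, so $b_u(|S|)\ge b_u(Q)$. By Theorem 3.1(i), every candidate is therefore bid-valid.

Let $W$ be the savings of the algorithm, and let $V_t=|S(U_t,Q^*)|$. Then $W\ge w_tV_t$ for all $t$. Theorem 3.1(ii) and (5) give

$$W^*\le\sum_{t=1}^k(w_t-w_{t+1})V_t.\tag{6}$$

*Savings.* Substituting $V_t\le W/w_t$ gives $W^*\le\Gamma_kW$.

The right side of (6) also equals $\sum_{i=1}^m\sum_{t:V_t\ge i}(w_t-w_{t+1})$. If $t$ is the first index with $V_t\ge i$, the inner sum is at most $w_t\le W/i$. Hence $W^*\le H_mW$.

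*Total cost.* Put $\lambda=W/D\in[0,w_1]$. Since $V_t\le D\min(1,\lambda/w_t)$, we have $W^*\le D\varphi(\lambda)$, where

$$\varphi(\lambda)=\sum_{t=1}^k(w_t-w_{t+1})\min(1,\lambda/w_t)\le w_1<B.$$

The cost ratio is thus at most $(B-\lambda)/(B-\varphi(\lambda))$. Between consecutive points of $0,w_k,\dots,w_1$, this is a quotient of positive affine functions, so it is monotone. Its maximum is therefore attained at one of these points. At $0$ it equals $1\le\Theta$. At $w_i$ we have $\varphi(w_i)=w_i\Gamma_i$, so it equals $a_i/(B-w_i\Gamma_i)\le\Theta$. ∎

**Proof of Theorem 3.3.** The committed set has output exactly $Q$, so it is bid-valid by Theorem 3.1(i). Part (ii) gives $|S([m],Q^*)|=Q^*$, so $Q\ge Q^*$.

The algorithm therefore saves at least $w_kQ^*$, while $W^*\le w_1Q^*$. Equivalently, its cost is at most $a_kQ^*+B(D-Q^*)$, while the optimal cost is at least $a_1Q^*+B(D-Q^*)$. Both factors follow. ∎

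## Appendix C. The Gas Network of the Reduction

### C.1. Label Cover

A Label Cover instance consists of a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and a set of *accepted* label pairs for each edge. A labeling of the vertices satisfies an edge if it gives its endpoints an accepted pair. The *value* is the largest fraction of edges that one labeling satisfies. We use the following published result.

**Theorem C.1** (Dinur and Steurer, 2014, building on Moshkovitz and Raz, 2010). *For every constant $c>0$, it is $\mathcal{NP}$-hard to distinguish value $1$ from value at most $(\log N)^{-c}$ for Label Cover instances of size $N$ with $|\Sigma|\le N$.*

We take $c=6$ and call the two cases YES and NO. We may assume that $N$ exceeds any given constant.

### C.2. Construction

The parameters are a ladder $a_1<\dots<a_k<B$, positive integers $g_1,\dots,g_k$, and a constant integer $\nu\ge5$. Put $G_t=g_1+\dots+g_t$ and $p_t=(a_{t-1}+a_t)/2$, where $a_0=0$.

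**Test sets.** Choose a prime $q$ between $\max(|\Sigma|,\nu)$ and twice that number, and regard $\Sigma$ as a subset of $\mathbb Z_q$. For $r=(r_1,r_2)\in\mathbb Z_q^2$, let

$$A_r=\{\ell\in\Sigma:\ (r_1\ell+r_2)\bmod q<\lceil q/\nu\rceil\}.$$

For uniform $r$, the events $\ell\in A_r$ are pairwise independent, and their common probability lies in $[1/\nu,2/\nu]$. Chebyshev's inequality gives, for nonempty $L\subseteq\Sigma$,

$$\Pr_r[A_r\cap L=\emptyset]\le\nu/|L|.\tag{7}$$

**Columns and options.** A *column* is a pair $C=(e,r)\in\mathcal C:=E\times\mathbb Z_q^2$. For $e=vv'$, the column has one *option* for each accepted pair $(\ell,\ell')$. This option *assigns* $\ell$ to $v$ and $\ell'$ to $v'$. Let $\mathcal O$ be the set of options of all columns. Its size is polynomial in $N$.

An option *taps* a column $(e',r')$ if it assigns a label in $A_{r'}$ to an endpoint of $e'$.

**Network.** There are two kinds of junction.

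- Each column $C$ has a *well* $(C,t)$ for each level $t\in[k]$. It is supplied from node $0$ at cost $p_t$, with capacity $(\nu+1)g_t$.
- Each option $o$ has a *station* $(o,t)$ for each level $t\in[k]$. It hosts $\nu g_t$ plants with bid $a_t$. It has an uncapacitated emergency supply from node $0$ at cost $B$.

Pipelines have zero cost and infinite capacity, and they run only from wells to stations. If $o$ is an option of $C$, station $(o,t)$ receives a pipeline from its *own well* $(C,t)$. It also receives one from every well, at every level, of every column that $o$ taps.

Set $h_u=0$, $\alpha_u=1$ and $\kappa=0$. The demand $D$ is chosen in Appendix D. By (2), every outcome has these properties:

- **(F1)** The price at a station is at most the price at any well connected to it, with equality if the pipeline carries gas.
- **(F2)** A level-$t$ well has price at least $p_t$ if it produces, and at most $p_t$ if it is not exhausted.

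A station receives gas only if it has a dispatched plant. In a bid-valid outcome, its price is then at most that plant's bid, which is below $B$. Since $p_t>a_{t-1}$, we obtain:

- **(F3)** In a bid-valid outcome, no emergency supply is used, and gas from a well priced at least $p_t$ is burnt only by plants of level at least $t$.

### C.3. The YES Case

**Lemma C.2.** *In the YES case, there are at least $(1-4/\nu)|\mathcal C|$ columns, called clean, each with a chosen option, such that the following holds. Take any set of clean columns and commit all plants of their chosen options. If at most $D$ plants are committed, every resulting outcome is bid-valid, and each of these columns contributes savings $\nu\sum_tg_tw_t$.*

*Proof.* Fix a labeling that satisfies all edges. Call $(e,r)$ clean if neither endpoint of $e$ has its label in $A_r$. By the union bound, at most a fraction $4/\nu$ of the columns are not clean. In each clean column, choose the option that agrees with the labeling.

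No chosen option taps a clean column. Hence the own well of a committed station $(o,t)$ is connected to no other station with demand. It produces at most $\nu g_t$ and is not exhausted.

By (F2) and (F1), the station's price is at most $p_t<a_t$. All committed plants are fully dispatched, which gives the stated savings. ∎

### C.4. The NO Case

Call a well $(C,t)$ *exceptional* if it produces while some well of column $C$ has price below $p_t$. Put $\delta=(\nu+1)/\log^2N$.

**Lemma C.3.** *In the NO case, every bid-valid outcome has at most $\delta|\mathcal C|$ exceptional wells at each level. Its savings are at most*

$$(\nu+1)|\mathcal C|\Big(\max_tG_tw_t+\delta\sum_tg_tw_t\Big).\tag{8}$$

*Proof.* Fix a level $t$. Let $\mathcal O_t$ be the set of options with at least one station priced at least $p_t$. For each vertex $v$, let $L(v)$ be the set of labels assigned to $v$ by options in $\mathcal O_t$.

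Suppose $(C,t)$ is exceptional, where $C=(vv',r)$. If an option in $\mathcal O_t$ tapped $C$, then (F1) would give every well of $C$ a price of at least $p_t$. So no such option taps $C$, which means

$$A_r\cap\big(L(v)\cup L(v')\big)=\emptyset.\tag{9}$$

The well sends gas to a station of some option $o$. By (F1) and (F2), $o\in\mathcal O_t$. Since $o$ does not tap $C$, it must be an option of $C$. Therefore

$$L(v)\times L(v')\ \text{contains an accepted pair of the edge }vv'.\tag{10}$$

Let $M=\log^2N$. We count the columns satisfying (9) and (10) in two groups.

*Both lists have size at most $M$.* Label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. An edge with two such lists and property (10) is satisfied with probability at least $M^{-2}$. These edges thus form at most a fraction $M^2(\log N)^{-6}=1/M$ of $E$. Their columns form at most the same fraction of $\mathcal C$.

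*One list has size above $M$.* For each such edge, (7) shows that (9) holds for at most a fraction $\nu/M$ of the values of $r$.

The two fractions sum to $\delta$, which proves the first claim.

For (8), credit the savings from each unit of output to the well that supplied its gas. By (F2) and (F3), an exceptional level-$t$ well receives at most $(\nu+1)g_tw_t$. This gives the second term.

Now consider the producing wells of one column that are not exceptional, and let $t$ be their highest level. Every well of that column has price at least $p_t$, so each unit earns at most $w_t$ by (F3). The wells considered supply at most $(\nu+1)G_t$ units in total. This gives the first term. ∎

## Appendix D. Proofs of Theorems 4.1–4.3

In each proof, the market instance is built in polynomial time. The cost of a returned commitment is computable from (1). An algorithm whose factor is smaller than the ratio between the YES and NO bounds would therefore decide the problem in Theorem C.1.

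**Proof of Theorem 4.1.** Fix $i\in[k]$ and apply the construction to the first $i$ levels. Choose $\Lambda>0$ so that every $G_t:=\Lambda/w_t$ is an integer. The $G_t$ increase strictly, so their increments $g_t$ are positive integers. Moreover,

$$G_tw_t=\Lambda,\qquad\sum_{t\le i}g_tw_t=\Lambda+\sum_{t=2}^i\Lambda\Big(1-\frac{w_t}{w_{t-1}}\Big)=\Lambda\Gamma_i.$$

Set $D=\nu|\mathcal C|G_i$, so that $\nu|\mathcal C|\Lambda=Dw_i$. The chosen options of all clean columns contain at most $D$ plants. By Lemmas C.2 and C.3, the optimal savings satisfy

$$\text{YES: }\ W^*\ge(1-4/\nu)\,Dw_i\Gamma_i,\qquad\text{NO: }\ W^*\le(1+1/\nu)(1+\delta\Gamma_i)\,Dw_i.$$

Take $\nu$ large, and then $N$ large so that $\delta$ is small. The ratio of savings becomes arbitrarily close to $\Gamma_i$. Since cost equals $BD$ minus savings, the ratio of costs becomes arbitrarily close to

$$\frac{B-w_i}{B-w_i\Gamma_i}=\frac{a_i}{B-w_i\Gamma_i}.$$

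Choose $i=k$ for savings, and a maximizer in (4) for total cost. ∎

**Proof of Theorem 4.2.** Take $B=2$, $a_t=2-1/t$, $g_t=1$ and $k=(N|\mathcal O|)^\nu$. Then $G_tw_t=1$ and $\sum_tg_tw_t=H_k$. The number of plants is $m=\nu k|\mathcal O|$, which is polynomial in $N$. Set $D=m$.

For $N\ge\nu$, we have $\ln m\le(1+1/\nu)\ln k$. Also $H_k=O(\log N)$, so $\delta H_k\to0$. By Lemmas C.2 and C.3, the ratio between the YES and NO savings is at least

$$\frac{(\nu-4)H_k}{(\nu+1)(1+\delta H_k)}\ \ge\ \frac{\nu(\nu-4)}{(\nu+1)^2}\cdot\frac{\ln m}{1+o(1)}.$$

For a large constant $\nu$ and all large $N$, this exceeds $(1-\varepsilon)\ln m$. ∎

**Proof of Theorem 4.3.** Apply the construction with two levels, whose bids are $a_1$ and $a_k$. For a large constant integer $g$, take

$$g_1=g,\qquad g_2=1,\qquad\nu=g^2,\qquad D=\nu(g+1)\big\lceil(1-4/\nu)|\mathcal C|\big\rceil.$$

Then modify the instance as follows:

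- Add $B$ to the cost of every arc leaving node $0$. By (2), this adds $B$ to all junction prices and leaves the optimal flows unchanged.
- Set $\kappa=1$ and make every plant a seller.
- Offer $D-\tfrac12$ allowances at price $0$, and unlimited allowances at price $B$.

If $0<Q<D$, the carbon price is $0$. Every dispatched plant then faces a gas price of at least $B$, so its bid is invalid. If $Q=D$, the carbon price is $B$ and cancels the shift in (3). The bid-valid outcomes are therefore the empty commitment and those of the unmodified instance with $Q=D$.

*YES case.* Apply Lemma C.2 to exactly $\lceil(1-4/\nu)|\mathcal C|\rceil$ clean columns. The output is $D$, and a fraction $g/(g+1)$ of it has bid $a_1$.

*NO case.* Consider a bid-valid outcome with $Q=D$. The wells have total capacity $(\nu+1)(g+1)|\mathcal C|$. By (F3), they supply $D\ge(\nu-4)(g+1)|\mathcal C|$ units. Hence at most $5(g+1)|\mathcal C|/(\nu+1)$ level-2 wells are idle.

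By (F2) and (F3), plants with bid $a_1$ burn gas only from level-1 wells whose unshifted price is below $p_2$. In the column of such a well, the level-2 well is idle or exceptional. Each level-1 well has capacity $(\nu+1)g$. By Lemma C.3, the fraction of output with bid $a_1$ is therefore at most

$$\frac{(\nu+1)g|\mathcal C|}{D}\Big(\frac{5(g+1)}{\nu+1}+\delta\Big)\le\frac{5(g+1)+(\nu+1)\delta}{g^2-4}.$$

This is arbitrarily small for large $g$ and then large $N$.

Up to arbitrarily small multiples of $D$, the YES case thus has savings $w_1D$ and cost $a_1D$. With the same accuracy, every bid-valid outcome in the NO case has savings at most $w_kD$ and cost at least $a_kD$. This includes the empty commitment, which saves nothing. Both lower bounds follow. ∎

## References

Ahuja, R.K., Magnanti, T.L., Orlin, J.B., 1993. *Network Flows: Theory, Algorithms, and Applications.* Prentice Hall.

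Berbeglia, G., Joret, G., 2020. Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica* 82.

Briest, P., 2008. Uniform budgets and the envy-free pricing problem. *Proc. ICALP.*

Byeon, G., Van Hentenryck, P., 2020. Unit commitment with gas network awareness. *IEEE Transactions on Power Systems* 35.

Byeon, G., Van Hentenryck, P., 2022. Benders subproblem decomposition for bilevel problems with convex follower. *INFORMS Journal on Computing* 34.

Cardinal, J., Demaine, E.D., Fiorini, S., Joret, G., Langerman, S., Newman, I., Weimann, O., 2011. The Stackelberg minimum spanning tree game. *Algorithmica* 59.

Chalermsook, P., Laekhanukit, B., Nanongkai, D., 2013. Graph products revisited: Tight approximation hardness of induced matching, poset dimension and more. *Proc. SODA.*

Dinur, I., Steurer, D., 2014. Analytical approach to parallel repetition. *Proc. STOC.*

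Guruswami, V., Hartline, J.D., Karlin, A.R., Kempe, D., Kenyon, C., McSherry, F., 2005. On profit-maximizing envy-free pricing. *Proc. SODA.*

Hansen, P., Jaumard, B., Savard, G., 1992. New branch-and-bound rules for linear bilevel programming. *SIAM Journal on Scientific and Statistical Computing* 13.

Hatfield, J.W., Milgrom, P.R., 2005. Matching with contracts. *American Economic Review* 95.

Lund, C., Yannakakis, M., 1994. On the hardness of approximating minimization problems. *Journal of the ACM* 41.

Mitridati, L., et al., 2019. A bid-validity mechanism for sequential heat and electricity market clearing. arXiv:1910.08617.

Moshkovitz, D., Raz, R., 2010. Two-query PCP with subconstant error. *Journal of the ACM* 57.

Sugishita, N., Carvalho, M., 2026. Decision problems in multilevel linear programming. arXiv:2605.04929.

Xia, Y., Savelli, I., Morstyn, T., 2025. Scalable multi-level optimization for sequentially cleared energy markets with a case study on gas and carbon aware unit commitment. arXiv:2502.13643.
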